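# Strong Convexity in a General Norm Does Not Guarantee Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $\mu$-strongly convex objective that is the sum of a convex $L$-smooth risk and a known convex regularizer, and let $\kappa=L/\mu$. If the norm is Euclidean, or if the regularizer supplies the strong convexity, accelerated methods reach accuracy $\epsilon$ with $\sqrt\kappa+\sigma^2/(\mu\epsilon)$ stochastic gradients, up to logarithmic factors. We show that neither term extends to general norms. In the worst case over finite-dimensional norms, for large $\kappa$ and small $\epsilon$, the noiseless complexity is $\Theta(\kappa\log(1/\epsilon))$, the rate of plain gradient descent. For noise with second moment $\sigma^2$ in the dual norm, the stochastic term becomes $\kappa\sigma^2/(\mu\epsilon)$, up to a factor $\log^2\kappa$. The lower bounds hold for randomized algorithms that know the norm completely, and they use no regularizer. We also determine how the complexity interpolates between the two extremes as the norm moves away from a Euclidean one.

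## 1 Introduction

Many learning problems take the composite form

$$\min_{x\in\mathbb R^d}\ \phi(x)\equiv f(x)+\psi(x), \tag{1}$$

where $f$ is an expected loss that is seen only through stochastic gradients, and $\psi$ is a known regularizer. For $L$-smooth $f$ and $\mu$-strongly convex $\phi$, Hu, Kwok and Pan [1] bound the expected error of their SAGE algorithm after $N$ iterations by

$$\mathcal O\left(\frac{(L+\mu)D^2}{N^2}+\frac{\sigma^2}{\mu N}\right), \tag{2}$$

where $D$ bounds the distance to the solution. Their formulation leaves the norm unspecified and measures the noise in its dual. It asks for strong convexity only of the sum, and (2) contains no constant that depends on the geometry. The proof, however, uses an inner product. It is therefore natural to ask whether some other algorithm achieves (2) in every norm.

Two lines of work come close. Restarted mirror descent and its accelerated versions handle general norms, but their bounds contain a constant of the prox-function that can grow with the dimension [2, 3]. On the other hand, if $\psi$ itself is $\mu$-strongly convex, then $\psi$ can serve as the prox-function. The Euclidean complexity $\sqrt\kappa+\sigma^2/(\mu\epsilon)$, with $\kappa=L/\mu$, then holds in every norm up to logarithmic factors [4, 5]. This might suggest that the geometric constant is an artifact of restarting.

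To our knowledge, the best lower bounds for objectives that are smooth and strongly convex in one known norm are the Euclidean ones, of order $\sqrt\kappa\log(1/\epsilon)+\sigma^2/(\mu\epsilon)$ [6, 7]. Obstructions to acceleration are known in other settings: in $\ell_\infty$ without strong convexity [8], under relative smoothness [9], and on negatively curved manifolds [10]. The usual way to obtain a strongly convex hard instance is to add a fixed regularizer to a convex one. This cannot work here, because the result is an instance that [4, 5] solve at the accelerated rate. The source of the strong convexity must itself be hidden.

In this paper, we construct such instances. Let $\Gamma$ bound the initial error, let the squared Banach–Mazur distance from the norm to a Euclidean norm be at most $\Omega\le\infty$, and put $\omega=\min\{\kappa,\Omega\}$. When $\omega$ and $\Gamma/\epsilon$ exceed absolute constants, we show that the worst-case number $N^*$ of stochastic gradients satisfies

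$$c\left(\sqrt{\kappa\omega}\,\ln\frac\Gamma\epsilon+\frac{\omega\,\sigma^2}{\mu\epsilon\ln^2\omega}\right)\le N^*\le C\left(\sqrt{\kappa\omega}\,\ln\frac\Gamma\epsilon+\frac{\omega\,\sigma^2}{\mu\epsilon}\right). \tag{3}$$

Here $\sigma^2$ bounds the second moment of the noise, and the worst case is taken over all such norms. With no restriction on the norm we have $\omega=\kappa$, and both terms of (2) fail by a polynomial factor. The hard norms are specially constructed. Their dimension is polynomial in $\kappa$, $\Gamma/\epsilon$ and the logarithm of the number of queries, so the loss cannot be absorbed in logarithmic factors of the dimension.

## 2 Setting and Mathematical Background

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual $\|\cdot\|_*$, and let $|\cdot|$ be the standard Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

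**(Smoothness)** A differentiable convex $f$ is $L$-smooth if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$. Equivalently, $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ [7].

**(Strong convexity)** A function $\phi$ is $\mu$-strongly convex if $\phi(tx+(1-t)y)\le t\phi(x)+(1-t)\phi(y)-\frac\mu2t(1-t)\|x-y\|^2$ for all $x,y$ and $t\in[0,1]$.

**Lemma 1.** *Let $\Psi$ be proper, closed and $\nu$-strongly convex, with minimizer $z$. Then $\Psi(x)\ge\Psi(z)+\frac\nu2\|x-z\|^2$ for all $x$. If $z'$ minimizes $\Psi+\langle g,\cdot\rangle$, then $\|z-z'\|\le\|g\|_*/\nu$.*

The first claim follows by letting $t\to0$ in the definition. The second follows by applying the first to both functions and adding.

**(Distortion)** The norm has distortion at most $\Omega$ if some inner-product norm $\|\cdot\|_E$ satisfies $\|x\|^2\le\|x\|_E^2\le\Omega\|x\|^2$ for all $x$. The value $\Omega=\infty$ imposes no restriction.

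**(Oracle model)** In (1), $f$ is convex and $L$-smooth, $\psi$ is proper, closed and convex, and $\phi$ is $\mu$-strongly convex, with $L\ge\mu>0$. The minimizer $x^*$ satisfies $\phi(0)-\phi(x^*)\le\Gamma$. A query at $x\in\mathbb R^d$ returns $G(x,\xi)$ for a fresh independent $\xi$, where

$$\mathbb E\,G(x,\xi)=\nabla f(x),\qquad \mathbb E\|G(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2 .$$

An algorithm knows the norm, $\psi$, and all the parameters. It may be adaptive and randomized, and its computation between queries is unrestricted.

We write $N^*$ for the least $N$ with the following property: for every $d$, every norm of distortion at most $\Omega$ and every $\psi$, some algorithm with $N$ queries has expected error at most $\epsilon$ for all admissible $f$ and $G$.

## 3 Lower Bound for Stochastic Learning

We hide a chain in the style of Nesterov [7] along a random branch of a large tree. The objective has very little curvature in the direction that moves the whole branch at once. It has unit Euclidean curvature orthogonally to the branch. The main task is to find one norm in which the objectives of all branches are well conditioned.

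Several ingredients are borrowed. Flat regions that hide a chain from randomized algorithms appear in [11], and an oracle that reveals the next link only with small probability appears in [12]. Our norm is reminiscent of James's tree space [13]. The link function in Section 3.2 is in the spirit of Sherman's coupling of an entropy with a quadratic [14].

Fix reals $2\le r\le k$ and a query budget $N\ge1$. Put $m=\sqrt{kr}$ and fix an even integer $T\ge m$. Define

$$\beta=\sqrt{r/k}=\frac rm=\frac mk,\qquad \Lambda=\operatorname{arccosh}k,\qquad \rho=e^{-11T/m},\qquad R=10\Lambda\sqrt T,$$

$$\tau=\frac{\beta\rho^2}{512\,T},\qquad \gamma=\frac{\tau}{6\sqrt k},\qquad \eta=\frac{\gamma^2}{18R^2},\qquad M=\left\lceil\frac{4(N+1)T}{\eta}\right\rceil .$$

Note that $1<\Lambda\le\ln(2k)$, $k\gamma\le1$ and $\eta^2T^3\le1$.

### 3.1 The Norm

Take the complete $M$-ary tree of depth $T$, and let $d=T+\lceil2\eta^{-2}\ln(5M^T)\rceil$.

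**Lemma 2.** *The non-root vertices can be assigned unit vectors in $\mathbb R^d$ such that each vector is orthogonal to those of its ancestors, and the vectors of any two distinct vertices satisfy $|\langle w,w'\rangle|\le\eta$. Moreover, if $|x|\le3R$, then at most $1/\eta$ of these vectors satisfy $|\langle w,x\rangle|>\gamma$.*

*Proof.* Assign the vectors one at a time, ancestors first. Draw a uniform unit vector orthogonal to the ancestors. Its inner product with a given unit vector exceeds $\eta$ in absolute value with probability at most $2e^{-(d-T)\eta^2/2}$. There are at most $2M^T$ earlier vectors, so a valid choice exists.

If $n\ge1$ vectors satisfy $|\langle w,x\rangle|>\gamma$, summing them with suitable signs gives $n\gamma\le3R\sqrt{n+n^2\eta}$. Hence $2\eta\le1/n+\eta$. $\square$

We identify vertices with their vectors. A *branch* is the orthonormal sequence $v=(v_1,\dots,v_T)$ along a path from the root to a leaf. Define

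$$\|p\|^2=\frac{|p|^2}{r}+\max_{\text{vertices }w}\langle w,p\rangle^2+\max_{\text{branches }v}\ \sum_{i=1}^{T-1}\langle v_i-v_{i+1},p\rangle^2. \tag{4}$$

This is a norm, and $|p|^2/r\le\|p\|^2\le6|p|^2$. Its distortion is therefore at most $6r$. Also,

$$\|g\|_*\le\sqrt r\,|g|\ \text{ for all }g,\qquad \|w\|_*\le1\ \text{ for every vertex }w. \tag{5}$$

### 3.2 The Objectives

All functions below have locally Lipschitz gradients. We write $g''[p]=\langle\nabla^2g\,p,p\rangle$. Statements about second derivatives are meant almost everywhere. By mollification, such bounds imply the corresponding smoothness and convexity inequalities everywhere.

Define three even scalar functions, each vanishing at zero together with its derivative:

- $h''(a)=1$ for $|a|\le\tau$, and $h''(a)=1/r$ otherwise.
- $B''(a)=1$ for $|a|\le1$, $B''(a)=-1$ for $1<|a|\le2$, and $B''(a)=0$ otherwise.
- $P(a)=(|a|-1)_+^2$.

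Then $0\le B\le1$, $|B'|\le1$ and $aB'(a)\ge0$. For every $\theta\in[0,1]$ we have $\theta\le\theta B''+P''\le2$.

Let $H(z)=\max_{|u|\le\Lambda}\{uz-\cosh(u)/k\}$, and define

$$J(a,b)=W\,H(z)+\frac3k+P(a)+P(b),\qquad W=3-B(a)-B(b),\qquad z=\frac{a-b}{W}.$$

Let $\chi(0)=\chi'(0)=0$, with $\chi''=4/\tau^2$ on $[\tau^2/4,\tau^2/2]$ and $\chi''=0$ elsewhere. The *link function* is

$$\ell(a,b)=\chi\big(J(a,b)+h(a)+h(b)\big).$$

The link acts as a stiff spring between $a$ and $b$. When stretched, it softens but gains curvature in each variable separately. The function $\chi$ switches it off near the origin.

**Lemma 3.** *The functions $J$ and $\ell$ are convex and nonnegative, and the following hold.*

*(a) $\ell''[p,q]\le10k(p-q)^2+35(p^2+q^2)$.*

*(b) At almost every $(a,b)$, either $|a|,|b|<\tau$, or $\max\{(p-q)^2,|p^2-q^2|\}\le6\,\ell''[p,q]$ for all $p,q$.*

*(c) Both $\ell$ and $\nabla\ell$ vanish when $|a|,|b|\le\gamma$.*

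*(d) $|\partial_a\ell|\le\Lambda+1+3|a|$ and $|\partial_b\ell|\le\Lambda+1+3|b|$.*

*Proof.* Let $u=H'(z)$ be the maximizer in the definition of $H$, and put

$$\theta=zH'(z)-H(z)=\cosh(u)/k\in[1/k,1].$$

If $\theta<1$, then $z=\sinh(u)/k$, so $|z|\le\theta$ and $H''(z)=1/\theta$. If $\theta=1$, then $H''(z)=0$. Differentiation gives

$$\partial_aJ=u+\theta B'(a)+P'(a),\qquad \partial_bJ=-u+\theta B'(b)+P'(b). \tag{6}$$

This proves (d), since $0\le\chi'\le1$. Differentiating again,

$$J''[p,q]=\frac{H''(z)}{W}(p-q-z\dot W)^2+(\theta B''(a)+P''(a))p^2+(\theta B''(b)+P''(b))q^2,$$

where $\dot W=-B'(a)p-B'(b)q$. Write $S=p^2+q^2$. Then $\dot W^2\le2S$ and $1\le W\le3$. When $\theta<1$, each of $(p-q)^2$ and $(p-q-z\dot W)^2$ is at most twice the other plus $4\theta^2S$. It follows that

$$\frac16\left(\frac{(p-q)^2}{\theta}+\theta S\right)\le J''[p,q]\le2k(p-q)^2+6S. \tag{7}$$

When $\theta=1$ we have $S\le J''[p,q]\le2S$, so (7) holds again. Thus $J$ is convex. It is nonnegative because $J$ and $\nabla J$ vanish at the origin. Since $\chi$ is convex, nondecreasing and nonnegative, $\ell$ is convex and nonnegative too.

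Put $I=J+h(a)+h(b)$ and $U=2k(p-q)^2+7S$. We have $I\ge0$ and $I''[p,q]\le U$. Minimizing the resulting quadratic upper bound along a line gives $\langle\nabla I,(p,q)\rangle^2\le2IU$. Hence

$$\ell''[p,q]\le U+\frac4{\tau^2}\cdot\tau^2U=5U,$$

which is (a).

If $I<\tau^2/2$, then $h(a),h(b)<\tau^2/2$, so $|a|,|b|<\tau$. Otherwise $\chi'(I)=1$ and $\ell''\ge J''$. Then (b) follows from (7), because

$$|p^2-q^2|\le|p-q|\sqrt{2S}\le(p-q)^2/\theta+\theta S.$$

Finally, $|a|,|b|\le\gamma$ implies $I\le(4k+7)\gamma^2<\tau^2/4$, which gives (c). $\square$

For a branch $v$, write $a_i=\langle v_i,x\rangle$ and define

$$F_v(x)=\frac{|x|^2}{2}+\sum_{i=1}^T\left(h(a_i)-\frac{a_i^2}{2}\right)+\sum_{i=1}^{T-1}\ell(a_i,a_{i+1})-a_1. \tag{8}$$

By Lemma 3(d), $|\nabla F_v(x)|\le7|x|+(2\Lambda+3)\sqrt T\le7|x|+R$. Since $F_v(0)=0$, this gives $F_v(x)\le4|x|^2+R^2/2$.

To make distant queries uninformative, we take a smoothed maximum with $\Phi(x)=5|x|^2-3R^2$. Let $\zeta$ vanish on $(-\infty,-1]$ and satisfy $\zeta''(t)=(1-|t|)_+$, so that $\zeta(t)=t$ for $t\ge1$. The hard objective is

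$$f_v=F_v+R^2\,\zeta\!\left(\frac{\Phi-F_v}{R^2}\right). \tag{9}$$

We have $f_v\ge F_v$, with equality where $\Phi-F_v\le-R^2$. Also, $f_v=\Phi$ where $|x|\ge3R$.

**Proposition 1.** *For every branch $v$, the function $f_v$ is $Ck$-smooth and $\frac1{101}$-strongly convex in the norm (4).*

*Proof.* Fix a direction $p$. Put $p_i=\langle v_i,p\rangle$ and $p_\perp=p-\sum_ip_iv_i$, and let

$$Q\equiv F_v''[p]=|p_\perp|^2+\sum_ih''(a_i)p_i^2+\sum_i\ell''(a_i,a_{i+1})[p_i,p_{i+1}].$$

By Lemma 3(a), $Q\le71|p|^2+10k\sum_i(p_i-p_{i+1})^2\le71k\|p\|^2$.

For the lower bound, first note that $|p|^2/r\le Q$. Apply Lemma 3(b) to each link. In its first alternative $h''=1$ at both ends, so both $(p_i-p_{i+1})^2$ and $|p_i^2-p_{i+1}^2|$ are at most $2h''(a_i)p_i^2+2h''(a_{i+1})p_{i+1}^2$. Summing over the links,

$$\sum_i(p_i-p_{i+1})^2\le6Q,\qquad \sum_i|p_i^2-p_{i+1}^2|\le6Q.$$

Since $T\ge r$, we have $\min_ip_i^2\le|p|^2/T\le Q$. Therefore

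$$\max_ip_i^2\le7Q. \tag{10}$$

Now let $w$ be another branch, sharing exactly its first $j\ge0$ vertices with $v$. For $i>j$, Lemma 2 gives $|\langle w_i,p\rangle|\le|\langle w_i,p_\perp\rangle|+\eta T\max_l|p_l|$. As the $w_i$ are orthonormal,

$$\sum_{i>j}\langle w_i,p\rangle^2\le2|p_\perp|^2+14\eta^2T^3Q\le16Q.$$

The shared links contribute at most $6Q$ to the last term of (4). The link at which the branches separate is controlled by (10). Altogether,

$$\sum_i\langle w_i-w_{i+1},p\rangle^2\le6Q+2\cdot7Q+4\cdot16Q=84Q.$$

The three terms of (4) are thus at most $Q$, $16Q$ and $84Q$, so $\|p\|^2\le101Q$.

Finally, $f_v''[p]$ is a convex combination of $Q$ and $10|p|^2$, plus the term $\zeta''\langle\nabla\Phi-\nabla F_v,p\rangle^2/R^2$. This term is nonnegative. It vanishes for $|x|\ge3R$ and is at most $C|p|^2$ elsewhere. The claim follows from $\|p\|^2/6\le|p|^2\le k\|p\|^2$. $\square$

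### 3.3 Complexity Analysis

We first show that a good solution must reach the second half of the branch.

**Lemma 4.** *We have $f_v(0)-\min f_v\le6\beta$. If $|x|>3R$, or if $|a_i|\le\gamma$ for all $i>T/2$, then $f_v(x)-\min f_v\ge\beta\rho^2/32$.*

*Proof.* Let $F^0$ be (8) with $h(a)$ replaced by $a^2/(2r)$ throughout and $\chi$ replaced by the identity. It is $1/r$-strongly convex in the Euclidean norm. Since $0\le h(a)-a^2/(2r)\le\tau|a|$, and $t-\tau^2\le\chi(t)\le t$ for $t\ge0$,

$$F^0(x)-T\tau^2\le F_v(x)\le F^0(x)+3\tau\sum_i|a_i|. \tag{11}$$

The minimizer of $F^0$ has the form $x^0=\sum_ib_iv_i$. Let $u_i,\theta_i$ be the values of $u,\theta$ at $(b_i,b_{i+1})$, and put $u_0=1$ and $u_T=0$. By (6), the optimality conditions are

$$u_{i-1}-u_i=\frac{b_i}{r}+\sum_{\substack{l\in\{i-1,i\}\\1\le l<T}}\left(\theta_lB'(b_i)+P'(b_i)+\frac{b_i}{r}\right),\qquad 1\le i\le T. \tag{12}$$

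The right side has the sign of $b_i$. For $1\le i<T$, $u_i$ has the sign of $b_i-b_{i+1}$. If $b_T\le0$, backward induction would give $u_0\le0$. Hence $b_T>0$, and backward induction gives

$$b_1\ge\dots\ge b_T>0,\qquad 1=u_0\ge u_1\ge\dots\ge u_T=0.$$

In particular $u_i\le1<\Lambda$. Thus, for $1\le i<T$, we have $\theta_i\le2/k\le2/r$ and

$$b_i-b_{i+1}\le3\sinh(u_i)/k\le4u_i/k. \tag{13}$$

Summing (12) gives $\sum_ib_i\le r$, so $b_{\lceil m\rceil}\le r/m=\beta$. By (13), $b_1\le\beta+4m/k=5\beta$. Consequently $|x^0|\le5\sqrt T$ and $F^0(x^0)\ge-b_1\ge-5\beta$. Since $f_v(0)=0$ and $f_v\ge F^0-T\tau^2$, the first claim follows.

Next we show that $b_T\ge\beta\rho$. Put $e_i=b_i/\beta+u_i$. If $e_i<1$, then $b_i<1$, and (12) and (13) give

$$u_{i-1}\le u_i+\frac7m\cdot\frac{b_i}{\beta},\qquad \frac{b_{i-1}}\beta\le\frac{b_i}\beta+\frac4m u_{i-1},$$

the latter for $i\ge2$. Hence $e_{i-1}\le\exp(11/m)\,e_i$. If $e_T<\rho$, induction gives $e_i<\exp(-11i/m)$ for all $i\ge1$. Then $u_0\le(1+7/m)e_1<1$, a contradiction.

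Thus $b_i\ge\beta\rho\ge2\gamma$ for all $i$. Either hypothesis on $x$ now implies $|x-x^0|^2\ge T\beta^2\rho^2/8$, and so

$$F^0(x)-F^0(x^0)\ge\frac{T\beta^2\rho^2}{16r}\ge\frac{\beta\rho^2}{16}.$$

Also $\Phi(x^0)-F_v(x^0)\le125T+6-3R^2\le-R^2$, so $f_v(x^0)=F_v(x^0)$. By (11),

$$f_v(x)-f_v(x^0)\ge\frac{\beta\rho^2}{16}-16T\tau=\frac{\beta\rho^2}{32}.\qquad\square$$

**Proposition 2.** *Let $\pi\in(0,1]$ satisfy $\pi N\le T/8$. There are unbiased oracles $G_v$ with*

$$\mathbb E\|G_v(x,\xi)-\nabla f_v(x)\|_*^2\le C\Lambda^2\,\frac{1-\pi}{\pi}\quad\text{for all }x,$$

*such that, for a uniformly random branch $v$, the output $\hat x$ of any algorithm with $N$ queries satisfies $\mathbb E[f_v(\hat x)-\min f_v]\ge\beta\rho^2/64$.*

*Proof.* Let $F^{(j)}$ and $f^{(j)}$ be given by (8) and (9), with $v_i$ replaced by the zero vector for all $i>j$. They depend only on $v_1,\dots,v_j$, and $f^{(j)}=f_v$ for $j\ge T$.

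The *progress* of $x$ is the largest $j$ with $|a_j|>\gamma$, or zero if there is none. Suppose that $x$ has progress $j$. By Lemma 3(c), and since $h(a)=a^2/2$ for $|a|\le\tau$, the functions $f_v$ and $f^{(j+1)}$ have the same value and gradient at $x$.

For $|x|>3R$, the oracle returns $\nabla\Phi(x)$. Otherwise it draws $\xi\sim\text{Bernoulli}(\pi)$ and returns

$$G_v(x,\xi)=\nabla f^{(j)}(x)+\frac\xi\pi\left(\nabla f^{(j+1)}(x)-\nabla f^{(j)}(x)\right), \tag{14}$$

where $j$ is the progress of $x$. This oracle is unbiased.

*The second moment.* It suffices to show that $\|\nabla f_v(x)-\nabla f^{(j)}(x)\|_*\le C\Lambda$ when $|x|\le3R$ and $j<T$. If $j=0$, then $\nabla F_v-\nabla F^{(0)}=-v_1$. If $j\ge1$, then

$$\nabla F_v-\nabla F^{(j)}=\big(\partial_a\ell(a_j,a_{j+1})-\partial_a\ell(a_j,0)\big)v_j+\partial_b\ell(a_j,a_{j+1})\,v_{j+1}.$$

By Lemma 3(a) and (d), the two coefficients are at most $Ck\gamma\le C$ and $C\Lambda$ in absolute value. Hence (5) gives $\|\nabla F_v-\nabla F^{(j)}\|_*\le C\Lambda$ in both cases. Similarly, $|F_v-F^{(j)}|\le C\Lambda\gamma$.

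Let $\lambda,\lambda'\in[0,1]$ be the values of $\zeta'$ in (9) for $f_v$ and $f^{(j)}$, respectively. Then $|\lambda-\lambda'|\le C\Lambda\gamma/R^2$, and

$$\nabla f_v-\nabla f^{(j)}=(1-\lambda')(\nabla F_v-\nabla F^{(j)})+(\lambda-\lambda')(\nabla\Phi-\nabla F_v).$$

By (5), $\|\nabla\Phi-\nabla F_v\|_*\le C\sqrt rR$. Since $\gamma\sqrt r\le1\le R$, the required bound follows.

*The progress of an algorithm.* Denote the queries by $x_1,\dots,x_N$ and the output by $x_{N+1}$. Put $s_0=0$ and $s_t=\min\{T,\xi_1+\dots+\xi_t\}$. Consider a simulated run in which the index $j$ in (14) for the $t$th query is computed from $v_1,\dots,v_{s_{t-1}}$ alone. Its $t$th answer depends on $v$ only through $v_1,\dots,v_{s_t}$.

Condition on all the $\xi_t$ and on the random seed of the algorithm. The simulated $x_t$ is then a function of $v_1,\dots,v_{s_{t-1}}$. Given these vertices, each later $v_i$ is uniform on a set of at least $M$ vertices. By Lemma 2, the probability that

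$$|x_t|\le3R\ \text{ and }\ |\langle v_i,x_t\rangle|>\gamma\quad\text{for some }t\le N+1\text{ and }i>s_{t-1}$$

is at most $(N+1)T/(\eta M)\le1/4$. Outside this event, the simulated and real runs coincide, by induction on $t$.

By Markov's inequality, $s_N>T/2$ has probability at most $1/4$. So with probability at least $1/2$, the real output satisfies a hypothesis of Lemma 4. $\square$

It remains to choose the parameters.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds whenever $\omega=\min\{\kappa,\Omega\}\ge C$, $N\ge1$ and $\Gamma>0$. In each case below, there is a norm of distortion at most $\Omega$ on $\mathbb R^d$ for which every algorithm with $N$ queries has the stated error on some admissible instance with $\psi=0$.*

*(a) With exact gradients, and $d\le\big(\kappa\,e^{N/\sqrt{\kappa\omega}}\big)^C$,*

$$\mathbb E[\phi(\hat x)]-\phi(x^*)\ge c\,\Gamma\exp\left(-\frac{CN}{\sqrt{\kappa\omega}}\right).$$

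*(b) With noise of second moment at most $\sigma^2>0$, and $d\le\omega^C\ln(N+1)$,*

$$\mathbb E[\phi(\hat x)]-\phi(x^*)\ge c\min\left\{\Gamma,\ \frac{\omega\,\sigma^2}{\mu N\ln^2\omega}\right\}.$$

*Proof.* For $s>0$, take $f(x)=101\mu s^2f_v(x/s)$ and rescale the oracle accordingly. By Proposition 1, $f$ is $\mu$-strongly convex and $C_0k\mu$-smooth for an absolute constant $C_0\ge6$. Assume that $\omega\ge2C_0$.

By Lemma 4, the initial error is at most $606\mu s^2\beta$. By Proposition 2, the second moment of the noise is at most $C_1\mu^2s^2\Lambda^2(1-\pi)/\pi$ for an absolute constant $C_1$, and some branch forces expected error at least $\mu s^2\beta\rho^2$.

For (a), take $k=\kappa/C_0$, $r=\omega/C_0$, $\pi=1$ and $s^2=\Gamma/(606\mu\beta)$. Let $T$ be the least even integer with $T\ge\max\{m,8N\}$. Then $T/m\le2+8N/m$ and $m=\sqrt{\kappa\omega}/C_0$, which gives the bound.

For (b), take $k=r=\omega/C_0$, and let $T$ be the least even integer with $T\ge k$. Then $\beta=1$, $\rho\ge e^{-22}$ and $\Lambda\le\ln\omega$. Choose

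$$\pi=\min\left\{1,\frac T{8N}\right\},\qquad s^2=\min\left\{\frac{\Gamma}{606\mu},\ \frac{\sigma^2T}{8C_1\mu^2\Lambda^2N}\right\}.$$

The instance is admissible, and the bound follows.

In both cases the distortion is at most $6r\le\Omega$. The bounds on $d$ hold because $1/\eta$ is bounded by a polynomial in $k$, $T$ and $1/\rho$. $\square$

### 3.4 Remarks

Theorem 1 rules out each term of (2) as a guarantee for all norms, with $D$ read as a bound on the initial distance. Take $\Omega=\infty$ and $D^2=2\Gamma/\mu$, so that $\|x^*\|\le D$ by Lemma 1. For $\kappa=N$, part (a) gives an error of order $LD^2/N$ without any noise. For $N\ge\kappa$ and $\Gamma=\kappa\sigma^2/(\mu N\ln^2\kappa)$, part (b) exceeds the whole of (2) by a factor of order $\kappa/\ln^2\kappa$.

Part (a) remains valid if the oracle also returns function values, since $f_v=f^{(j+1)}$ at points of progress $j$. Part (b) relies on the second-moment noise model. We do not prove it for almost surely bounded noise, which is the assumption made in [1].

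The hard instances are strongly convex in their smooth part. By [4, 5], instances with the same $L$ and $\mu$ whose strong convexity lies in $\psi$ are polynomially easier, in the same norm. In Euclidean space the two classes are essentially equivalent, because $\frac\mu2|x|^2$ can be moved from one term to the other. Theorem 1 shows that no comparably efficient reduction exists in general.

## 4 A Nearly Matching Accelerated Method

We now prove the upper bound in (3). It must cover norms of arbitrarily large distortion, in which averaging gradients need not reduce the dual norm of the noise. We use restarted accelerated dual averaging (see [15]) and control the minibatches by a stability argument in the style of [16].

Put $\nu=L/\omega$. Before making any query, fix a convex $L$-smooth *reference function* $f_0$ such that $f_0+\psi$ is $\nu$-strongly convex:

- If $\omega=\Omega$, take $f_0=\frac\nu2\|\cdot\|_E^2$.
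- If $\omega=\kappa$, then $\nu=\mu$. Such a function exists whenever there is any admissible instance with the given norm and $\psi$. Choose one, depending only on these known data.

The second choice uses no queries, but we make no claim about its computational cost. For a starting point $\bar x\in\operatorname{dom}\psi$, let

$$V(x)=f_0(x)-f_0(\bar x)-\langle\nabla f_0(\bar x),x-\bar x\rangle+\frac L2\|x-\bar x\|^2.$$

Then $\frac L2\|x-\bar x\|^2\le V(x)\le L\|x-\bar x\|^2$, and $V+A\psi$ is $\nu$-strongly convex for every $A\ge1$.

---
**Algorithm 1** One stage of the restarted method.

Input: starting point $\bar x$ and batch size $n$.

Initialize: $y_{-1}=z_{-1}=\bar x$, $A_{-1}=0$, $K=\lceil6\sqrt{\kappa\omega}\rceil$.

**for** $t=0$ to $K$ **do**

1. $A_t=\big(1+t/(2\sqrt\omega)\big)^2$, $\ c_t=A_t-A_{t-1}$, $\ \alpha_t=c_t/A_t$.
2. $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$.
3. Let $G_t$ be the average of $n$ oracle answers at $x_t$.
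4. $z_t=\arg\min_x\{V(x)+A_t\psi(x)+\sum_{i\le t}c_i\langle G_i,x\rangle\}$.
5. $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$.

**end for**

Output $y_K$.

---

**Proposition 3.** *The output of Algorithm 1 satisfies*

$$\mathbb E[\phi(y_K)]-\phi(x^*)\le\frac29\big(\phi(\bar x)-\phi(x^*)\big)+5\sqrt{\frac\omega\kappa}\,\frac{\sigma^2}{\mu n}.$$

*Proof.* Put $\Delta_t=G_t-\nabla f(x_t)$ and $l_t(x)=f(x_t)+\langle\nabla f(x_t),x-x_t\rangle+\psi(x)$, so that $l_t\le\phi$. The point $z_t$ minimizes the $\nu$-strongly convex function

$$\Psi_t(x)=V(x)+\sum_{i\le t}c_i\big(l_i(x)+\langle\Delta_i,x-x_i\rangle\big).$$

For $t\ge1$ we have $c_t^2\le A_t/\omega$, that is, $LA_t\alpha_t^2\le\nu$. By smoothness, the convexity of $l_t$, and Lemma 1,

$$\begin{aligned}
A_t\phi(y_t)&\le A_{t-1}\phi(y_{t-1})+c_tl_t(z_t)+\frac\nu2\|z_t-z_{t-1}\|^2\\
&\le A_{t-1}\phi(y_{t-1})+\Psi_t(z_t)-\Psi_{t-1}(z_{t-1})-c_t\langle\Delta_t,z_t-x_t\rangle.
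\end{aligned}$$

For $t=0$ we have $x_0=\bar x$ and $y_0=z_0$, so $\phi(y_0)\le l_0(z_0)+V(z_0)=\Psi_0(z_0)-\langle\Delta_0,z_0-x_0\rangle$. Summing, and using $\Psi_K(z_K)\le\Psi_K(x^*)$, we obtain

$$A_K\big(\phi(y_K)-\phi(x^*)\big)\le V(x^*)+\sum_{t=0}^Kc_t\langle\Delta_t,x^*-z_t\rangle. \tag{15}$$

Write $\Delta_t=\frac1n\sum_j\Delta_{t,j}$, where the $\Delta_{t,j}$ are the errors of the individual answers. Let $z_{t,j}$ minimize $\Psi_t$ with $\Delta_{t,j}$ replaced by zero. Given the past, $z_{t,j}$ is independent of $\Delta_{t,j}$. By Lemma 1, $\|z_{t,j}-z_t\|\le c_t\|\Delta_{t,j}\|_*/(n\nu)$. Hence

$$\mathbb E\langle\Delta_t,x^*-z_t\rangle=\frac1n\sum_j\mathbb E\langle\Delta_{t,j},z_{t,j}-z_t\rangle\le\frac{c_t\sigma^2}{n\nu}.$$

Finally, $V(x^*)\le2\kappa(\phi(\bar x)-\phi(x^*))$ by Lemma 1. Also $3\sqrt\kappa\le\sqrt{A_K}\le5\sqrt\kappa$, so $c_t\le5\sqrt{\kappa/\omega}$ for every $t$. Take expectations in (15) and divide by $A_K=\sum_tc_t$. $\square$

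**Theorem 2.** *The upper bound in (3) holds for all $\kappa,\Omega\ge1$ and $\epsilon\le\Gamma/2$. The lower bound holds when $\omega\ge C$ and $\epsilon\le c\,\Gamma$. In particular, for $\Omega=\infty$, $\sigma=0$, $\kappa\ge C$ and $\epsilon\le c\,\Gamma$,*

$$N^*=\Theta\big(\kappa\ln(\Gamma/\epsilon)\big).$$

*Proof.* Run $\lceil\log_2(\Gamma/\epsilon)\rceil$ stages of Algorithm 1. Start the first at zero and each later one at the previous output. In stage $j=0,1,\dots$, use

$$n_j=1+\left\lfloor20\sqrt{\frac\omega\kappa}\,\frac{2^j\sigma^2}{\mu\Gamma}\right\rfloor.$$

Since $\frac29+\frac14<\frac12$, Proposition 3 shows by induction that the expected error after stage $j$ is at most $2^{-j-1}\Gamma$. The total number of queries, $(K+1)\sum_jn_j$, is bounded by the right side of (3).

For the lower bound, parts (a) and (b) of Theorem 1 each force one of the two terms on the left side of (3). Their maximum is at least half their sum. $\square$

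## 5 Conclusion

In this paper, we showed that the guarantee (2) cannot be extended to all norms by any algorithm. In the worst case over norms, strong convexity of the objective gives only the unaccelerated linear rate. Under a second-moment noise bound, it also costs an extra factor of nearly $\kappa$ in the stochastic term. The noiseless bounds match up to constants for every sufficiently large distortion, while the stochastic bounds differ by a factor $\ln^2\omega$. Closing that gap, treating almost surely bounded noise, and finding the complexity for particular norms such as $\ell_p$ remain open.
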